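# On the optimal depth of quantum circuits for determinantal and Pfaffian point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection determinantal point process (DPP) of rank $r$ on $N$ items can be sampled by measuring a Slater determinant. Bardenet, Fanuel and Feller prepare this state with $O(Nr)$ gates, in depth $O(N)$ on a line of qubits and $O(r\log N)$ with unrestricted connectivity. We keep their gate count and lower the depth to its optimal order. For $r\le N/2$, the optimal depth is $\Theta(r+\operatorname{diam}G)$ on every connected communication graph $G$ of bounded degree, and $\Theta(r+\log N)$ with unrestricted connectivity. With $m$ ancillas, it is $\Theta(\log N+Nr/(N+m))$. We prove this tradeoff for every $m$ when $r\le N^{2/3-\varepsilon}$, and for a range of $m$ at larger ranks. Finally, every Hermitian DPP, and every Pfaffian point process in Koshida's class, has an exact sampling circuit of depth $O(\log N)$ with $O(N^{\omega+\varepsilon})$ gates, where $\omega$ is the exponent of matrix multiplication.

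***Keywords—*** Determinantal and Pfaffian point processes, Slater determinants, circuit depth, ancillas.

## 1 Introduction

Determinantal point processes go back to the description of fermionic beams by Macchi (1972). Their finite versions now serve to select diverse subsets of data (Kulesza and Taskar, 2012). The basic case is a *projection* DPP, with kernel $\mathbf K=\mathbf U\mathbf U^*$, where $\mathbf U\in\mathbb C^{N\times r}$ has orthonormal columns. The standard classical sampler takes $O(Nr^2)$ operations (Hough et al., 2006). Approximate samples can be drawn in polylogarithmic time on polynomially many processors (Anari et al., 2023).

On a quantum computer, it suffices to prepare and measure the Slater determinant of $\mathbf U$. Circuits of Givens rotations do this in depth $O(N)$ on a line of qubits (Kivlichan et al., 2018; Jiang et al., 2018). Bardenet, Fanuel and Feller (2023) connected these circuits to DPPs and to parallel QR algorithms. They obtain $O(Nr)$ gates, and a depth between $O(N)$ and $O(r\log N)$ according to which qubits can interact. The loaders of Kerenidis and Prakash (2022) also have depth $O(r\log N)$; see also Chee et al. (2023). Later work has addressed the classical preprocessing (Fanuel and Bardenet, 2025), the cost of fermionic signs (Constantinides et al., 2025), and optimal gate counts on a line (Langer et al., 2026). To our knowledge, $O(\min\{N,r\log N\})$ is still the best depth known with $O(Nr)$ gates.

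Meanwhile, Nehoran, Slote and Yuen (2026) and Yuan, Zi and Zhang (2026) have shown that any $N\times N$ unitary on $\log N$ qubits has a circuit of depth $O(\log N)$, with $O(N^2)$ gates in the second paper. Applying such a circuit to each of $r$ antisymmetrized registers gives a shallow DPP sampler, but one with $O(N^2r)$ gates. We ask how shallow the sampler can be without increasing its size.

Our first contribution settles this question without ancillas. On any connected graph $G$ of $N$ qubits with bounded degree, depth $O(r+\operatorname{diam}G)$ suffices. With unrestricted connectivity, depth $O(r+\log N)$ suffices (Theorem 5.2). Both bounds are optimal for $r\le N/2$ (Proposition 5.1).

Our second and main contribution is Theorem 5.3. With $m$ ancillas, $O(Nr)$ gates sample any projection DPP exactly, in depth
$$
O\!\left(\log N+\frac{Nr}{N+m}+\frac{r^3}{N^{2-\varepsilon}}\right). \tag{1}
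$$
The gate count and the first two terms are necessary. For $r\le N^{2/3-\varepsilon}$, the tradeoff is therefore optimal for every $m$, and the earlier depth $O(r\log N)$ falls to $O(\log N)$ with the same order of gates.

Third, depth $O(\log N)$ is attainable at all ranks, for all Hermitian kernels, and for the Pfaffian point processes (PfPPs) treated by Bardenet et al. This costs at most $O(N^{\omega+\varepsilon})$ gates (Theorem 5.4 and Corollary 5.5). Currently $\omega\le 9/4$ (OpenAI, 2026; Pass, 2026).

The two papers on unitary synthesis supply our one-particle tools: an encoding into oscillators, a way to apply sums of small phases, and the principle of correcting a small residual exactly. Our task is to let $r$ particles use these tools while paying only once for the $Nr$ entries of $\mathbf U$. One caveat applies to the circuits with ancillas. We construct them in randomized polynomial time for any inverse-polynomial error, but their exact versions are existence results (Remark 4.6).

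Sections 2 and 3 fix the processes and the circuit model. Section 4 builds the many-particle circuit, and Section 5 proves the bounds. Section 6 lists what remains open. Two technical proofs are in Appendix A, and routine circuits are in Appendix B.

**Notations.** We set $[N]=\{1,\dots,N\}$ and take logarithms in base 2. The symbol $\tilde O$ hides powers of $\log N$. The positive numbers $\varepsilon,\gamma,C$ are fixed. Implied constants may depend on them, and constructions involving them assume that $N$ is large enough.

## 2 Determinantal and Pfaffian point processes

Let $\mathbf K$ be a Hermitian $N\times N$ matrix with $0\preceq\mathbf K\preceq\mathbf I$. A random set $Y\subseteq[N]$ has law $\mathrm{DPP}(\mathbf K)$ if $\mathbb P(S\subseteq Y)=\det\mathbf K_S$ for all $S$. If $\mathbf K=\mathbf U\mathbf U^*$ is a projection of rank $r$, then $|Y|=r$ and
$$
\mathbb P(Y=S)=|\det\mathbf U_{S,:}|^2,\qquad |S|=r. \tag{2}
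$$
The complement of $Y$ has law $\mathrm{DPP}(\mathbf I-\mathbf K)$, so the assumption $r\le N/2$ costs nothing for sampling.

Now let $\mathbf S$ be a Hermitian $2N\times2N$ matrix with $N\times N$ blocks $\mathbf S_{11},\dots,\mathbf S_{22}$. For $\alpha\in[2N]$, let $\alpha'=\alpha\pm N$ be the matching index in the other half. Suppose that
$$
0\preceq\mathbf S\preceq\mathbf I,\qquad \mathbf S(\beta',\alpha')=\delta_{\alpha\beta}-\mathbf S(\alpha,\beta). \tag{3}
$$
The associated PfPP (Koshida, 2021) is defined by
$$
\mathbb P(S\subseteq Y)=\operatorname{Pf}\left[\begin{pmatrix}\mathbf S_{21}(i,j)&\mathbf S_{22}(i,j)\\ \mathbf S_{11}(i,j)-\delta_{ij}&\mathbf S_{12}(i,j)\end{pmatrix}\right]_{i,j\in S}. \tag{4}
$$

## 3 From fermions to circuits

### 3.1 Slater determinants

Let $a_1,\dots,a_N$ be the Jordan–Wigner annihilation operators on $N$ qubits, and let $|S\rangle$ be the basis state with ones on $S$. Write $\mathbf u_1,\dots,\mathbf u_r$ for the columns of $\mathbf U$, and $a^*(\mathbf u)=\sum_iu_ia_i^*$. The *Slater determinant* of $\mathbf U$ is
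$$
|\mathbf U\rangle=a^*(\mathbf u_1)\cdots a^*(\mathbf u_r)|\emptyset\rangle=\sum_{|S|=r}\det(\mathbf U_{S,:})\,|S\rangle .
$$
By (2), measuring it samples $\mathrm{DPP}(\mathbf U\mathbf U^*)$.

If $\mathbf G$ is a Givens rotation of rows $v$ and $w$, the corresponding *Givens operator* maps $|\mathbf U\rangle$ to $|\mathbf G\mathbf U\rangle$. It is a polynomial in $a_v^*a_v$, $a_w^*a_w$, $a_v^*a_w$ and $a_w^*a_v$. In general, it acts on all the qubits numbered between $v$ and $w$.

### 3.2 Quantum circuits

A circuit consists of arbitrary one- and two-qubit gates on $N$ output qubits and $m$ ancillas, all initially zero. There are no intermediate measurements. Connectivity is unrestricted unless a graph is specified. The *depth* is the number of layers of disjoint gates. It bounds the number of gates per qubit, which is the measure used by Bardenet et al.

A circuit *prepares* a state if it outputs that state up to a phase and returns its ancillas to zero. It *samples* a process if measuring the outputs gives the right law, whatever the state of the ancillas.

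We use three known facts.

**Lemma 3.1.**

1. *(Yuan and Zhang, 2023.) With $m$ ancillas, any $n$-qubit state can be prepared with $O(2^n)$ gates in depth $O(n+2^n/(n+m))$.*
2. *(Brassard et al., 2002.) Let $\mathcal A$ be a circuit, and let $\Pi$ project onto the value zero of some of its qubits. If $\|\Pi\mathcal A|0\rangle\|\ge1/2$, the normalization of $\Pi\mathcal A|0\rangle$ can be prepared exactly. This takes three calls to $\mathcal A$ or $\mathcal A^*$, two reflections about all-zero strings, and $O(1)$ further gates.*
3. *(Bennett, 1973; Hoover, Klawe and Pippenger, 1984.) If $f$ has a Boolean circuit of bounded fan-in, size $s$ and depth $D$, then $|x,y\rangle\mapsto|x,y\oplus f(x)\rangle$ takes $O(s)$ gates and ancillas and depth $O(D+\log s)$. A bijection can be applied in place at this cost if its inverse also has such a circuit.*

The next lemma is proved in Appendix B. All its parameters are at most polynomial in $N$.

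**Lemma 3.2.**

1. *Boolean circuits of size $\tilde O(nw)$ and depth $O(\log N)$ can sort $n$ records of $w$ bits along $O(\log N)$-bit keys, and give the sign of the permutation. They can also serve $n$ simultaneous reads from $n$ cells of $w$ bits. For $w=O(\log N)$, they can serve $n$ simultaneous writes, keeping the smallest or largest value in each cell.*
2. *Consider $g$ CNOT or Toffoli gates such that no qubit is both a control and a target. For $m_0\ge1$, their product takes $O(g)$ gates, $O(m_0)$ ancillas and depth $O(\log N+g/m_0)$.*
3. *For $m_0\ge N$, an increasing list $|s_1,\dots,s_r\rangle$ of elements of $[N]$ can be replaced by $|\{s_1,\dots,s_r\}\rangle$ with $O(Nr)$ gates, $O(m_0)$ ancillas and depth $O(\log N+Nr/m_0)$.*

## 4 From one particle to many

A *particle* is a register of $\log N+O(1)$ qubits. Its first $r$ basis vectors $\mathbf g_1,\dots,\mathbf g_r$ are called *labels*. We identify the span of the next $N$ with $\mathbb C^N$.

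A unitary $\mathcal W$, acting on a particle and a private workspace, *implements* a unitary matrix $\mathbf W$ *within* $\eta$ if
$$
\|\mathcal W(\mathbf v\otimes|0\rangle)-\mathbf W\mathbf v\otimes|0\rangle\|\le\eta\|\mathbf v\|\quad\text{for all }\mathbf v .
$$
These errors add under composition, even when the workspace is reused.

### 4.1 Building an exact state from an approximate unitary

**Proposition 4.1.** *Let $\mathbf W\mathbf g_j=\mathbf u_j$ for all $j\in[r]$, and let $\mathcal W$ implement $\mathbf W$ within $N^{-2}$. Suppose that $\mathcal W^{\otimes r}$ has a circuit with $g$ gates and depth $D$ on $O(m_0)$ qubits, where $N\le m_0\le N^{O(1)}$. Then $|\mathbf U\rangle$ can be prepared exactly with $O(g+Nr+m_0)$ gates, $O(m_0)+\tilde O(r)$ ancillas, and depth $O(D+\log N+Nr/m_0)$.*

Giving each particle its own correction circuit would cost $Nr$ gates per particle. We save a factor $r$ because every label occurs exactly once.

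*Proof.* **Antisymmetrization.** We follow Berry et al. (2018). Let $r'=2^{\lceil\log r\rceil}$, and prepare $r$ uniform keys in $[r'^2]$. They are distinct with probability at least $1/2$, and this can be tested by sorting. Lemma 3.1(2) thus gives the uniform superposition of tuples of distinct keys.

Replace each tuple by its sorted version and its permutation of ranks, and apply the sign of that permutation. We obtain a circuit $\mathcal P$, of size $\tilde O(r)$ and depth $O(\log N)$, such that
$$
\mathcal P|0\rangle=|\mathrm{alt}\rangle\otimes|\mathrm{keys}\rangle,\qquad |\mathrm{alt}\rangle=\frac1{\sqrt{r!}}\sum_\sigma\operatorname{sgn}(\sigma)\,|\sigma(1),\dots,\sigma(r)\rangle .
$$

**Correction.** Let $\mathbf A=(\mathbf I\otimes\langle0|)\,\mathcal W\,(\mathbf I\otimes|0\rangle)$. Since $\|\mathbf A-\mathbf W\|\le N^{-2}$, the matrix $\mathbf A$ is invertible, and
$$
\boldsymbol\delta_j=\mathbf A^{-1}\mathbf u_j-\mathbf g_j=\mathbf A^{-1}(\mathbf W-\mathbf A)\mathbf g_j
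$$
has norm at most $2N^{-2}$. Set $\theta=1/(2r)$ and $\mu=(1-\theta)\sqrt{r'}/\theta\le3r^{3/2}$, so that $\mu\|\boldsymbol\delta_j\|\le1$. On a control qubit, a particle and a flag qubit, define the unit vector
$$
\xi_j=\sqrt{1-\theta}\,|0\rangle|0\rangle|0\rangle+\sqrt\theta\,|1\rangle\Big(\mu\,\boldsymbol\delta_j\otimes|0\rangle+\sqrt{1-\mu^2\|\boldsymbol\delta_j\|^2}\,|0\rangle|1\rangle\Big).
$$
Prepare $\xi_1,\dots,\xi_r$ in parallel, with $\lfloor m_0/r\rfloor$ ancillas each. By Lemma 3.1(1), this takes $O(Nr)$ gates and depth $O(\log N+Nr/m_0)$. Conditionally on $|\mathrm{alt}\rangle$, permute these registers by sorting, to get
$$
\frac1{\sqrt{r!}}\sum_\sigma\operatorname{sgn}(\sigma)\bigotimes_{p=1}^r\big(|\sigma(p)\rangle\otimes\xi_{\sigma(p)}\big).
$$

Now apply the same operations to each factor $|j\rangle\otimes\xi_j$:

- If the control is 0, swap the register $|j\rangle$ into the particle, which becomes $\mathbf g_j$.
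- If the control is 1, apply Hadamard gates to the $\log r'$ qubits of $|j\rangle$.
- Apply to the control the rotation sending $\sqrt{1-\theta}|0\rangle+\sqrt\theta|1\rangle$ to $|0\rangle$, and apply $\mathcal W$ to the particle.

The component in which everything but the particle is zero equals
$$
\mathbf A\Big((1-\theta)\mathbf g_j+\frac{\theta\mu}{\sqrt{r'}}\boldsymbol\delta_j\Big)=(1-\theta)\mathbf u_j .
$$
For the $r$ factors together, this component has norm $(1-\theta)^r\ge1/2$. Hence Lemma 3.1(2) prepares, next to $|\mathrm{keys}\rangle$, the state
$$
\frac1{\sqrt{r!}}\sum_\sigma\operatorname{sgn}(\sigma)\bigotimes_p\mathbf u_{\sigma(p)}
=\sum_{S=\{s_1<\dots<s_r\}}\frac{\det\mathbf U_{S,:}}{\sqrt{r!}}\sum_\pi\operatorname{sgn}(\pi)\,|s_{\pi(1)},\dots,s_{\pi(r)}\rangle .
$$
The two reflections have depth $O(\log N)$ and size linear in the number of qubits.

**Return to occupation numbers.** Replace the list of positions by its sorted version and $\pi$. The register holding $\pi$ factors out in the state $|\mathrm{alt}\rangle$, so $\mathcal P^*$ erases it together with $|\mathrm{keys}\rangle$. Lemma 3.2(3) then yields $|\mathbf U\rangle$. ∎

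### 4.2 A QR factorization into stages

For $\mathbf Q\in\mathbb C^{L\times b}$ with orthonormal columns, set
$$
\mathbf H(\mathbf Q)=\begin{pmatrix}0&\mathrm i\mathbf Q^*\\-\mathrm i\mathbf Q&0\end{pmatrix}.
$$
Its nonzero eigenvalues are $\pm1$, each with multiplicity $b$. Thus $\mathrm e^{\mathrm i\pi\mathbf H/2}=\mathbf I-\mathbf H^2+\mathrm i\mathbf H$ maps $(\mathbf z,0)$ to $(0,\mathbf Q\mathbf z)$.

A *stage* applies unitaries of this form to $O(N/L)$ disjoint blocks of $b+L$ basis vectors, and fixes the other basis vectors. We require that the block of a basis vector, and its position in the block, be given by elementary arithmetic on its index.

**Lemma 4.2.** *Let $b\le r$ be a power of two. Some unitary $\mathbf W$ with $\mathbf W\mathbf g_j=\mathbf u_j$ is a product of $O(r/b)$ stages with $L\le bN^\gamma$ and $O(r/b)$ basis permutations of Boolean size $\tilde O(1)$ and depth $O(\log N)$.*

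*Proof.* Pad $\mathbf U$ with zero rows up to $N'=2^{\lceil\log N\rceil}$. Write $N'/b=\beta_1\cdots\beta_k$, with $k=O(1)$ powers of two $\beta_s\le N^\gamma$. Let the particle space contain, besides the labels, disjoint coordinate subspaces $E_0,\dots,E_k$. Here $E_0=\mathbb C^{N'}$ and $\dim E_s=\dim E_{s-1}/\beta_s$.

Split the columns of $\mathbf U$ into panels of $b$ columns. Complete the last panel to $b$ orthonormal columns if needed. To each panel, apply tall-skinny QR (Demmel et al., 2012): factor each group of $b\beta_1$ rows, stack the triangular factors, and repeat. This writes the panel as $\mathbf Q^{(1)}\cdots\mathbf Q^{(k)}$, where $\mathbf Q^{(s)}:E_s\to E_{s-1}$ is block diagonal with isometric $b\beta_s\times b$ blocks.

Each $\mathbf Q^{(s)}$ defines a stage on $E_s\oplus E_{s-1}$. The product $\mathbf T$ of these stages fixes the labels and maps the basis of $E_k$ to the columns of the panel. For each original column $j$ of the panel, let $\boldsymbol\Sigma$ exchange $\mathbf g_j$ with the corresponding basis vector of $E_k$.

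Then $\mathbf T\boldsymbol\Sigma\mathbf T^*$ exchanges $\mathbf g_j$ and $\mathbf u_j$ for these $j$, and fixes every vector orthogonal to them. Since the $\mathbf g_j$ and $\mathbf u_j$ form an orthonormal family, the product over all panels is the required $\mathbf W$. The inverse of a stage is again a stage, obtained by negating each $\mathbf Q$. ∎

### 4.3 Applying a stage to all particles

Two lemmas are needed; both are proved in Appendix A. The first is the oscillator construction of Nehoran et al. (2026), found independently by Yuan et al. (2026). We state it in a form that allows the eigenvalue zero.

For a power of two $\kappa$, let $\tau=\sqrt{2\pi/\kappa}$ and $\Lambda=\tau\{-\kappa/2,\dots,\kappa/2-1\}$. Let $\mathcal F$ be the coordinatewise discrete Fourier transform on $\Lambda^d$, with one-dimensional entries $\kappa^{-1/2}\mathrm e^{-\mathrm ixy}$.

**Lemma 4.3 (Three diagonal phases).** *Let $d=O(N)$. There are $\kappa=O(\log N)$ and an isometry $\mathcal E:\mathbb C^d\to\mathbb C^{\Lambda^d}$ with the following property. For every real symmetric traceless $d\times d$ matrix $\mathbf H$ with spectrum in $\{-1,0,1\}$,*
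$$
\big\|\mathcal D\mathcal F^*\mathcal D\mathcal F\mathcal D\,\mathcal E-\mathcal E\,\mathrm e^{\mathrm i\pi\mathbf H/2}\big\|\le N^{-C},\qquad\text{where }\mathcal D|x\rangle=\mathrm e^{\mathrm ix^\top\mathbf Hx/2}|x\rangle .
$$
*Both $\mathcal E$ and $\mathcal F$ take $\tilde O(d)$ gates and qubits, and depth $O(\log N)$.*

The second lemma is a mass production statement, in the tradition of Uhlig (1974), Kretschmer (2023) and Huggins, Khattar and Wiebe (2025). Here depth and space must be controlled along with size. The proof borrows from batch codes (Ishai et al., 2004).

**Lemma 4.4 (Shared table).** *Fix a table of $n\ge N$ entries of $O(\log N)$ bits, and let $n,R\le N^{O(1)}$. Then $R$ simultaneous lookups, at arbitrary and possibly equal addresses, can be performed exactly with $O(n+RN^\gamma)$ gates, $O(n/\log N+RN^\gamma)$ ancillas, and depth $O(\log N)$.*

**Proposition 4.5.** *A stage with $L\le bN^\gamma$ is implemented within $N^{-C}$ by a unitary $\mathcal V$ such that $\mathcal V^{\otimes r}$ has a circuit of depth $O(\log N)$ with*
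$$
O(Nb+rb^{3/2}N^{3\gamma})\ \text{gates on}\ O(Nb/\log N+rb^{3/2}N^{3\gamma})\ \text{qubits}.
$$

We adapt the treatment of small phases by Yuan et al. (2026), using a truncated Taylor series as in Berry et al. (2015). Each particle then needs only about $b^{3/2}$ entries of the table that describes the stage.

*Proof.* Each particle rewrites its index as a pair (block, position). An index in no block is given a block of its own, with $\mathbf H=0$. Adjoin a qubit in the state $(|0\rangle-\mathrm i|1\rangle)/\sqrt2$. On the resulting subspace, $\mathbf H(\mathbf Q)$ acts like the real symmetric matrix
$$
\mathbf H=\begin{pmatrix}\operatorname{Re}\mathbf H(\mathbf Q)&-\operatorname{Im}\mathbf H(\mathbf Q)\\ \operatorname{Im}\mathbf H(\mathbf Q)&\operatorname{Re}\mathbf H(\mathbf Q)\end{pmatrix}.
$$
This matrix has size $d\le4L$, and the same eigenvalues with doubled multiplicities. By Lemma 4.3, at a cost of $\tilde O(rL)$, it remains to apply three times the phase $\mathrm e^{\mathrm i\phi(x)}$, where $\phi(x)=x^\top\mathbf Hx/2$ depends on the block.

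**The table.** The matrix $\mathbf H$ has at most $8bL$ nonzero entries, and $\|\mathbf H\|_F^2=4b$. The absolute values of its entries therefore sum to $O(b\sqrt L)$. By cutting the large entries into equal pieces, we can write
$$
\phi(x)=\sum_{t=1}^T\theta_t\,x_{j_t}x_{k_t},\qquad|\theta_t|\le L^{-1/2},\qquad T=\Theta(bL).
$$
We pad with zero terms so that $T$ is a power of two, the same for all blocks. Store the triples $(\theta_t,j_t,k_t)$ of all nonzero blocks, to $O(\log N)$ bits, in one table of $\Theta(Nb)$ entries.

**One small phase.** Let $M=\lceil TL^{-1/2}N^\gamma\rceil$ and $y_t=(T/M)\,\theta_tx_{j_t}x_{k_t}$. For uniform $t$, the mean of $y_t$ is $\phi/M$. Since $x_j^2=O(\log N)$ on the grid, $|y_t|\le N^{-\gamma/2}$. For independent uniform indices $t_1,\dots,t_\nu$, put
$$
Z=\sum_{s=0}^{\nu}\frac{\mathrm i^s}{s!}\,y_{t_1}\cdots y_{t_s}.
$$
Then $|Z-1|\le1/2$. For any fixed $C'$, a large enough constant $\nu$ gives $\mathbb EZ=\mathrm e^{\mathrm i\phi/M}+O(N^{-C'})$.

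Given $Z$, draw a fourth root of unity $\zeta$ as follows. With probability $3/4$, it is $\pm1$, with mean $\frac23\operatorname{Re}Z$. Otherwise it is $\pm\mathrm i$, with mean $2\mathrm i\operatorname{Im}Z$. The overall conditional mean is $Z/2$. Using $O(\log N)$-bit arithmetic and comparisons, we thus obtain a function $\zeta$ of a uniform seed of $O(\log N)$ bits, which includes $t_1,\dots,t_\nu$, such that
$$
z:=\mathbb E\zeta=\tfrac12\mathrm e^{\mathrm i\phi/M}+O(N^{-C'}).
$$

Let $\mathcal B$ be the diagonal gate $\zeta$ conjugated by Hadamard gates on the seed, so that $\langle0|\mathcal B|0\rangle=z$. With $\mathcal R=I-2|0\rangle\langle0|$ on the seed,
$$
\langle0|(-\mathcal B\mathcal R\mathcal B^*\mathcal R\mathcal B)|0\rangle=3z-4|z|^2z=\mathrm e^{\mathrm i\phi/M}+O(N^{-C'}).
$$
This unitary therefore sends $|0\rangle$ to within $O(N^{-C'/2})$ of $\mathrm e^{\mathrm i\phi/M}|0\rangle$. Run $M$ copies of it on separate seeds. Together they apply $\mathrm e^{\mathrm i\phi}$ within $O(MN^{-C'/2})$. The bound is uniform in $x$ and in the block, which only act as controls, so it holds in operator norm. We take $C'$ large enough.

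**Cost.** Run all $rM$ copies simultaneously. Each round of diagonal gates needs
$$
R=\nu rM=O(rb^{3/2}N^{3\gamma/2})
$$
table entries, which Lemma 4.4 supplies and then erases. Reading the coordinates $x_j$ by Lemma 3.2(1), and doing the arithmetic, costs $\tilde O(R+rL)$ in depth $O(\log N)$. There are $O(1)$ rounds, which gives the stated bounds.

Only the lookups involve several particles. They are exact on every input and restore their ancillas, so they equal a tensor product of individual lookups. The whole circuit is therefore exactly a tensor power $\mathcal V^{\otimes r}$. ∎

**Remark 4.6 (Classical preprocessing).** The vectors $\boldsymbol\delta_j$ depend on $\mathbf A$, whose entries are sums of exponentially many terms. We do not know how to compute them in polynomial time. Everything else can be computed in randomized polynomial time, with arbitrarily small inverse-polynomial failure probability. If the correction is omitted and $\mathcal W^{\otimes r}$ is applied directly to $|\mathrm{alt}\rangle$, the output error is at most $r$ times that of $\mathcal W$. It can thus be made $N^{-C}$ within the same resource bounds.

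## 5 Quantum circuits of optimal depth for DPPs and PfPPs

### 5.1 Lower bounds

The usual parameter-counting and light-cone arguments apply even to circuits that only sample.

**Proposition 5.1.** *Let $1\le r\le N/2$.*

1. *For some projection DPP of rank $r$, every exact sampler with $m$ ancillas has at least $Nr/32$ gates, and depth at least*
$$\max\Big\{\tfrac12\log N,\ \frac{Nr}{32(N+m)}\Big\}.$$
*If the gates follow the edges of a graph $G$ on the $N$ outputs, the depth is also at least $\frac12\operatorname{diam}G$.*
2. *For some projection DPP of rank $r$, even sampling within total variation distance $1/50$ requires $\Omega(Nr/\log N)$ gates.*

*Proof.* Let $n=r(N-r)\ge Nr/2$. For $\mathbf X\in\mathbb R^{(N-r)\times r}$, let $\mathbf K$ project onto the range of $\binom{\mathbf I}{\mathbf X}$. By (2),
$$
\mathbb P(Y=[r])=\frac1{\det(\mathbf I+\mathbf X^\top\mathbf X)},\qquad
\frac{\mathbb P\big(Y=([r]\setminus\{j\})\cup\{r+i\}\big)}{\mathbb P(Y=[r])}=\mathbf X_{ij}^2. \tag{5}
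$$
Fix a layout of $g$ gates. Where they are defined, the $n$ ratios in (5) for its output law are smooth functions of at most $16g$ real parameters. If $16g<n$, their image is a null set. There are countably many layouts, so almost every $\mathbf X$ requires $g\ge n/16$. A layer has at most $N+m$ gates, which gives the second depth bound.

Each $\mathbf K_{ij}$ with $i\neq j$ is a rational function of $\mathbf X$. It is not identically zero: the ranges considered are dense among real $r$-planes, and some $r$-plane contains $\mathbf e_i+\mathbf e_j$ while being orthogonal to $\mathbf e_i-\mathbf e_j$. For almost every $\mathbf X$, all covariances $-\mathbf K_{ij}^2$ between output bits are thus nonzero. Any two outputs must then have intersecting backward light cones. In depth $D$, this forces $N\le4^D$, and $\operatorname{diam}G\le2D$ on a graph.

For the second statement, the Gilbert–Varshamov bound gives $2^{\Omega(n)}$ matrices with entries in $\{0,n^{-1/2}\}$, any two differing in at least $n/4$ entries. For each of them, $\det(\mathbf I+\mathbf X^\top\mathbf X)\le\exp\|\mathbf X\|_F^2\le\mathrm e$. By (5), their laws are at total variation distance at least $1/(8\mathrm e)>0.045$ from one another.

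Rounding each gate to a $1/(1000g)$-net moves the output law by at most $0.001$, and leaves $(N+g)^{O(g)}$ possible circuits. No rounded circuit is within $0.021$ of two of our laws. Hence $g\log(N+g)=\Omega(n)$. ∎

### 5.2 The case of a communication graph

**Theorem 5.2.** *Let $G$ be a connected graph of bounded degree on the $N$ output qubits. Every projection DPP of rank $r$ is sampled exactly, without ancillas, by $O(Nr)$ gates along the edges of $G$, in depth $O(r+\operatorname{diam}G)$. With unrestricted connectivity, $|\mathbf U\rangle$ is prepared without ancillas by $O(Nr)$ gates, in depth $O(r+\log N)$. The gates are computed from $\mathbf U$ in $O(Nr^2)$ arithmetic operations.*

On a square grid, for instance, the optimal depth is $\Theta(r+\sqrt N)$. Pipelining Givens rotations is familiar from parallel QR (Modi and Clarke, 1984), but on qubits the Jordan–Wigner strings are in the way. We remove them with a tree encoding of the kind used by Bravyi and Kitaev (2002) and Havlíček, Troyer and Whitfield (2017).

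*Proof.* Take a rooted spanning tree of bounded degree and height $h$. On $G$, use a breadth-first tree, so that $h\le\operatorname{diam}G$. With unrestricted connectivity, use a balanced binary tree. Number the vertices in depth-first preorder. In the first case this only renames the items; in the second, we choose the tree so that its preorder is the given order.

**Sweeps.** Set $\mathbf U_1=\mathbf U$. Given $\mathbf U_j$, visit the edges $(v,w)$, where $w$ is a child of $v$, by decreasing distance to the root. On each edge, apply a Givens rotation that zeroes entry $w$ of the first column. That column ends up proportional to $\mathbf e_1$. The other columns then vanish in row 1 by orthogonality, and they form $\mathbf U_{j+1}$.

Let $\mathcal G_j$ be the product of the Givens operators of this sweep. Since qubit 1 is zero in $|\mathbf U_{j+1}\rangle$, the operator $a_1^*$ acts on that state as the Pauli gate $X_1$. Thus, up to a phase,
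$$
|\mathbf U\rangle=(\mathcal G_1^*X_1)\cdots(\mathcal G_r^*X_1)|\emptyset\rangle. \tag{6}
$$

**Encoding.** Instead of the occupation number $n_v$, store in qubit $v$ the parity $p_v$ of the occupation numbers in the subtree of $v$. The vacuum and $X_1$ are unchanged. Moreover,
$$
n_v=p_v+\sum_{u\text{ child of }v}p_u\pmod 2. \tag{7}
$$
For a child $w$ of $v$, the operator $a_v^*a_w$ tests that $(n_v,n_w)=(0,1)$, flips $p_w$ alone, and applies the sign $(-1)^{\sum_{v<u<w}n_u}$. The vertices between $v$ and $w$ in preorder form the subtrees of the earlier siblings of $w$, so the sign can be read on these siblings.

The Givens operator of $(v,w)$ therefore acts only on $v$, the children of $v$, and the children of $w$. This set is connected and has bounded size, so $O(1)$ gates along tree edges realize the operator.

**Schedule.** Give $X_1$ level 0, and give the operator of $(v,w)$ the distance from $w$ to the root as its level. Operators with overlapping supports have levels differing by at most 2. In the $t$-th factor of (6) to be applied, perform the operators of level $\lambda$ at time $3t+\lambda$.

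This preserves the order of overlapping operators from different factors or different levels. Within one factor and one level, only operators with the same parent $v$ overlap, and we apply those $O(1)$ operators in their original order. The total depth is $O(r+h)$.

Finally, recover the occupation numbers by applying (7) with CNOT gates, from the root downwards. This takes $N-1$ gates and depth $O(h)$. There are $r(N-1)$ rotations, each updating at most $r$ columns, which gives the gate count and the classical cost. ∎

### 5.3 Trading ancillas for depth

**Theorem 5.3.** *Fix $\varepsilon\in(0,1)$. For all $1\le r\le N$ and $m\ge0$, every Slater determinant $|\mathbf U\rangle$ is prepared exactly with $O(Nr)$ gates and at most $m$ ancillas, in depth*
$$
O\!\left(\log N+\frac{Nr}{N+m}+\frac{r^3}{N^{2-\varepsilon}}\right).
$$

Together with Proposition 5.1 and Theorem 5.2, this shows that the optimal depth is $\Theta(\log N+Nr/(N+m))$ in two regimes:

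- $r\le N^{2/3-\varepsilon}$, for every $m$;
- $r\le N/2$, for every $m\le\max\{N,\,N^{3-\varepsilon}/r^2\}$.

In the first regime, $\Theta(Nr/\log N)$ qubits are necessary and sufficient for depth $O(\log N)$ once $r\ge\log N$.

*Proof.* For a small constant $c\in(0,1)$ chosen below, let
$$
b^\star=\min\Big\{r,\ \frac{cm\log N}{N},\ \frac{N^{2-\varepsilon}\log N}{r^2}\Big\}.
$$
If $b^\star<2\log N$, then $r=O(\log N)$, or $m=O(N)$, or $r^2=\Omega(N^{2-\varepsilon})$. In each case the claimed depth is $\Omega(r+\log N)$, so Theorem 5.2 suffices. That theorem also covers bounded $N$.

Otherwise, let $b$ be the largest power of two not exceeding $b^\star$. Put $m_0=Nb/\log N$ and $\gamma=\varepsilon/7$. Then $N\le m_0\le cm$ and $r\le N^{1-\varepsilon/2}$. Moreover,
$$
rb^{3/2}N^{3\gamma}\le b\,N^{1-\varepsilon/2+3\varepsilon/7}\sqrt{\log N}=O(m_0).
$$
By Proposition 4.5, each stage of Lemma 4.2 is applied to all $r$ particles with $O(Nb)$ gates, on $O(m_0)$ qubits, in depth $O(\log N)$. We take the error per stage and particle to be $N^{-4}$.

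Composing the $O(r/b)$ stages and permutations gives a unitary $\mathcal W$ that implements $\mathbf W$ within $N^{-2}$. The circuit for $\mathcal W^{\otimes r}$ has $O(Nr)$ gates and depth $O((r/b)\log N)$. Proposition 4.1 now prepares $|\mathbf U\rangle$ exactly with $O(Nr)$ gates and $O(m_0)$ ancillas, which is at most $m$ for small $c$. Since $Nr/m_0=(r/b)\log N$, the depth is
$$
O\Big(\frac{r\log N}{b^\star}\Big)=O\Big(\log N+\frac{Nr}{m}+\frac{r^3}{N^{2-\varepsilon}}\Big).
$$
As $m\ge N$, this is the claim. ∎

### 5.4 Logarithmic depth at every rank

**Theorem 5.4.** *Fix $\varepsilon>0$. Every $|\mathbf U\rangle$ is prepared exactly in depth $O(\log N)$, with*
$$
O\big(Nr+r^{\varepsilon}\min\{r^{5/2},\,Nr^{\omega-1}\}\big)
$$
*gates and ancillas.*

*Proof.* For $r\le\sqrt N$, use Theorem 5.3 with exponent $1/2$ and $m=Nr$. So assume $N<r^2$. Powers of $\log N$, and $N^{3\gamma}$ for small $\gamma$, are then $O(r^{\varepsilon/2})$. By Proposition 4.1, with $m_0$ equal to the stated bound, it suffices to construct $\mathcal W^{\otimes r}$ at this cost.

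For the first term of the minimum, take $b>r/2$ in Lemma 4.2. There are then $O(1)$ stages, and Proposition 4.5 applies.

For the second term, use a single stage with one block, $\mathbf Q=\mathbf U$, between the labels and $\mathbb C^N$. Reduce it to diagonal phases by Lemma 4.3, as before. The phase of a particle is now a bilinear form with a fixed real $2N\times2r$ matrix, which we round to $O(\log N)$ bits. Up to a known scaling, computing all $r$ phases takes one product of this matrix with a $2r\times r$ integer matrix, and $\tilde O(Nr)$ further gates. The product splits into $O(N/r)$ products of $r\times r$ matrices.

The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$, and it is approached by iterating a fixed bilinear algorithm (Bürgisser, Clausen and Shokrollahi, 1997, Chapter 15). Choose one of exponent at most $\omega+\varepsilon/2$, and clear its denominators. The recursion has $O(\log r)$ levels of fixed integer linear combinations and one level of multiplications, all on $O(\log N)$-bit integers. In carry-save form, each linear level has constant depth, so the total depth is $O(\log N)$.

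We obtain a known multiple of each rounded phase, without further error. We apply the phase by one-qubit gates on its bits and uncompute. Since the arithmetic is exact, the circuit is a tensor power, as Proposition 4.1 requires. ∎

### 5.5 Reducing general DPPs and PfPPs to Slater determinants

**Corollary 5.5.** *The bounds of Theorems 5.3 and 5.4 hold, with $r$ more ancillas, for sampling any Hermitian DPP whose kernel has rank $r$. Every Hermitian DPP on $[N]$, and every PfPP given by (3) and (4), is sampled exactly in depth $O(\log N)$ with $O(N^{\omega+\varepsilon})$ gates and ancillas.*

The proof uses a dilation, as in Lyons (2003), and the well-known doubling of a superconducting system into a number-conserving one.

*Proof.* Write $\mathbf K=\mathbf V\mathbf D\mathbf V^*$, where $\mathbf V$ has $r$ orthonormal columns and $\mathbf D$ is diagonal. The matrix
$$
\mathbf U=\begin{pmatrix}\mathbf V\mathbf D^{1/2}\\(\mathbf I-\mathbf D)^{1/2}\end{pmatrix}
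$$
has orthonormal columns, and $\mathbf K$ is the top-left block of $\mathbf U\mathbf U^*$. The first $N$ qubits of $|\mathbf U\rangle$ therefore sample $\mathrm{DPP}(\mathbf K)$.

For a PfPP, apply this dilation to $\overline{\mathbf S}$. The resulting Slater determinant has at most $4N$ modes. It satisfies $\langle a_\alpha^*a_\beta\rangle=\mathbf S(\alpha,\beta)$ and $\langle a_\alpha a_\beta\rangle=0$ for $\alpha,\beta\in[2N]$. Set
$$
f_\alpha=(a_\alpha+a_{\alpha'}^*)/\sqrt2,\qquad c_i=f_{N+i}=f_i^*\quad(i\in[N]).
$$
The $c_i$ satisfy the canonical anticommutation relations. By (3),
$$
\langle f_\alpha^*f_\beta\rangle=\tfrac12\big(\mathbf S(\alpha,\beta)+\delta_{\alpha\beta}-\mathbf S(\beta',\alpha')\big)=\mathbf S(\alpha,\beta).
$$
Thus $\langle c_ic_j^*\rangle$, $\langle c_ic_j\rangle$, $\langle c_i^*c_j^*\rangle$ and $\langle c_i^*c_j\rangle$ are the entries of $\mathbf S_{11}$, $\mathbf S_{12}$, $\mathbf S_{21}$ and $\mathbf S_{22}$, respectively. By Wick's theorem, $\langle\prod_{i\in S}c_i^*c_i\rangle$ is the Pfaffian in (4).

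Order the modes so that $i$ and $N+i$ are consecutive. Each $c_i^*c_i$ is then a projector on the corresponding two qubits. One layer of two-qubit gates diagonalizes all these projectors, and measuring gives the PfPP. ∎

## 6 Discussion

Up to constants, the size and depth of exact projection DPP samplers are now determined on all bounded-degree graphs. With unrestricted connectivity, they are determined for every number of ancillas when $r\le N^{2/3-\varepsilon}$. Three questions remain.

First, we have not removed the last term of (1). At $r=N/2$, the number of ancillas needed for logarithmic depth lies between $\Omega(N^2/\log N)$ and $O(N^{\omega+\varepsilon})$.

Second, it would be useful to compute the exact corrections of Proposition 4.1 in polynomial time. We have also not reduced the cost of orthonormalizing a kernel given by a spanning set.

Third, the circuits with ancillas rely on asymptotic tools with large constants. The circuits of Theorem 5.2 do not, and they are the natural candidates for tests on hardware.

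## Appendix A Mathematical details

### A.1 Proof of Lemma 4.3

**The continuous identity.** Let $\psi_0(t)=\pi^{-1/4}\mathrm e^{-t^2/2}$ and $\psi_1(t)=\sqrt2\,t\,\psi_0(t)$. For a unit vector $\mathbf v\in\mathbb C^d$, let
$$
f_{\mathbf v}(x)=\sqrt2\,(\mathbf v^\top x)\prod_j\psi_0(x_j).
$$
On $L^2(\mathbb R^d)$, let $F$ be the unitary Fourier transform and $D$ the multiplication by $\mathrm e^{\mathrm ix^\top\mathbf Hx/2}$.

Suppose first that $d=1$ and $\mathbf H=s=\pm1$. For $n\in\{0,1\}$ and $\operatorname{Re}\alpha>0$, the transform $F$ maps $t^n\mathrm e^{-\alpha t^2/2}$ to $(-\mathrm i)^n\alpha^{-n-1/2}t^n\mathrm e^{-t^2/(2\alpha)}$, while $D$ replaces $\alpha$ by $\alpha-\mathrm is$. The five factors of $DF^*DFD$ take $\alpha$ through
$$
1\to1-\mathrm is\to\tfrac{1+\mathrm is}2\to\tfrac{1-\mathrm is}2\to1+\mathrm is\to1 .
$$
Collecting the prefactors gives $DF^*DFD\psi_n=\mathrm e^{\mathrm i\pi s(2n+1)/4}\psi_n$. This also holds for $s=0$.

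In general, diagonalize $\mathbf H$ by an orthogonal change of variables, which commutes with $F$. Since $\operatorname{tr}\mathbf H=0$,
$$
DF^*DFD\,f_{\mathbf v}=f_{\exp(\mathrm i\pi\mathbf H/2)\mathbf v}. \tag{8}
$$
The same computation describes the three functions to which $D$ is applied. Each has the form $f(x)=(\mathbf w^\top x)\Phi(x)$, with $\|\mathbf w\|\le\sqrt2$. Here $|\Phi|^2$ is a probability density proportional to $\mathrm e^{-x^\top\mathbf Bx}$, with $\frac12\mathbf I\preceq\mathbf B\preceq\mathbf I$.

**Discretization.** For $x\in\Lambda^d$, set
$$
(Pf)(x)=\tau^{d/2}\sum_{n\in\mathbb Z^d}f(x+\tau\kappa n).
$$
Since $\tau^2\kappa=2\pi$, Poisson summation gives $\mathcal FP=PF$, and likewise for the inverse transforms. In $\mathcal DPf-PDf$, the terms $n=0$ cancel. Hence
$$
\|\mathcal DPf-PDf\|\le2\sum_{n\ne0}\Big(\tau^d\sum_{x\in\Lambda^d+\tau\kappa n}|f(x)|^2\Big)^{1/2}. \tag{9}
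$$
Fix $n\neq0$ and let $y=\tau\kappa n/2$. On $\Lambda^d+\tau\kappa n$, we have $y^\top x\ge\|y\|^2$ and $\|x\|\le\tau\kappa(\|n\|+\sqrt d)$. Completing the square and applying Poisson summation again,
$$
\tau^d\sum_{x\in\tau\mathbb Z^d}|\Phi(x)|^2\mathrm e^{y^\top x}\le\mathrm e^{y^\top\mathbf B^{-1}y/4}\sum_{u\in\tau\kappa\mathbb Z^d}\mathrm e^{-\|u\|^2/4}\le2\,\mathrm e^{\|y\|^2/2},
$$
provided that $\kappa$ is a large enough multiple of $\log N$. The $n$-th summand in (9) is therefore at most
$$
2\tau\kappa(\|n\|+\sqrt d)\,\mathrm e^{-\pi\kappa\|n\|^2/8}.
$$
These bounds sum to $d^{O(1)}\mathrm e^{-\Omega(\kappa)}$. So (8) holds for $Pf_{\mathbf v}$ on the grid, up to an error of this order.

**The encoder.** In dimension one, $P\psi_0$ and $P\psi_1$ are orthogonal, since they are even and odd modulo $\tau\kappa$. By Poisson summation and the Gaussian tail bound, their norms are $1+O(\mathrm e^{-\Omega(\kappa)})$. Let $\chi_0,\chi_1$ be their normalizations.

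Define $\mathcal E\mathbf e_j$ as the tensor product with $\chi_1$ in coordinate $j$ and $\chi_0$ elsewhere. Then $\mathcal E$ is an isometry, and $\|\mathcal E\mathbf v-Pf_{\mathbf v}\|\le d\,\mathrm e^{-\Omega(\kappa)}$. A suitable $\kappa=O(\log N)$ gives the claimed error.

To realize $\mathcal E$, convert $j$ to a one-hot string, and apply $|n\rangle\mapsto\chi_n$ to each bit. An isometry from one qubit to $\log\kappa$ qubits takes $O(\kappa)$ gates (Iten et al., 2016). Finally, $\mathcal F$ consists of $d$ parallel Fourier transforms on $\log\kappa$ qubits. ∎

### A.2 Proof of Lemma 4.4

We may assume $\gamma\le1$. Let $q=\Theta(N^{\gamma/8})$ be prime, and call a string of $\lfloor\log q\rfloor$ bits a *symbol*. Each table entry occupies $O(1)$ symbols. Pack whole entries into $B=O(n/q^3)$ *pages*, each made of $q$ arrays of symbols indexed by $\mathbb F_q^2$. It suffices to deliver to each request its page.

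**An erasure code.** To each array, append the XOR of its symbols along each of the $q^2$ non-vertical lines. This gives a codeword of length $\ell=2q^2$. The $q$ such lines through a point provide $q$ disjoint ways to recover its symbol. Hence the array can be recovered whenever fewer than $q$ symbols are erased. Write $\mathsf s(y,k,i)$ for the $i$-th symbol of the $k$-th codeword of page $y$.

**Hash functions.** Let $J=\lceil\mathrm e\ell Rq\rceil$, and draw independent uniform functions $h_1,\dots,h_\ell:[B]\to[J]$. In a set of pages, a pair $(y,i)$ *collides* if $h_i(y)=h_i(y')$ for another page $y'$ of the set. We claim that, for a large integer constant $A$, every set of $s\le R$ pages has at most $2As$ colliding pairs.

Fix such a set and reveal its $\ell s$ hash values one at a time. Each repeats an earlier value of the same function with conditional probability at most $R/J$. The probability of at least $As$ repeats is thus at most
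$$
\binom{\ell s}{As}(R/J)^{As}\le q^{-As}.
$$
There are at most twice as many colliding pairs as repeats. The claim therefore fails with probability at most $\sum_{s\ge1}(Bq^{-A})^s$, which is an arbitrarily small inverse polynomial for large $A$. Fix functions for which it holds.

**One pass.** Initially all requests are pending. A pass has three steps.

1. Compute bits $e_y$, $y\in[B]$, indicating which pages have a pending request.
2. Allocate one zero bit for each quadruple (codeword number, position, hash value, symbol). For every $(y,k,i)$, apply a CNOT from $e_y$ to the bit indexed by $(k,i,h_i(y),\mathsf s(y,k,i))$.
3. Each pending request, for a page $y$, reads the values $h_i(y)$ from a stored list. It writes $y$ into the cells $(i,h_i(y))$ of two arrays, which keep the minimum and the maximum. The pair $(y,i)$ collides exactly when these differ. For every non-colliding $i$, the bits $(k,i,h_i(y),\cdot)$ are the one-hot encoding of $\mathsf s(y,k,i)$. The request reads them. If fewer than $q$ of its pairs collide, it decodes its page and stops being pending.

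By the claim, at most a fraction $2A/q$ of the distinct pending pages survives a pass. Since $R\le N^{O(1)}$, a constant number of passes serves all requests, on every input.

**Cost.** Step 2 has $Bq\ell=O(n)$ gates and $O(q\cdot\ell\cdot J\cdot q)=O(Rq^7)$ target bits. By Lemma 3.2(2), it runs in depth $O(\log N)$ with $O(n/\log N)$ further ancillas.

The stored list of hash values has $B\ell=O(n/q)$ entries, and decoding a page takes $\tilde O(q^5)$ gates in depth $O(\log N)$. By Lemma 3.2(1), steps 1 and 3 thus have depth $O(\log N)$ and size
$$
\tilde O(n/q+Rq^7)=O(n/\log N+RN^\gamma).
$$
We make them reversible by Lemma 3.1(3), copy out the requested entries, and undo all the passes. ∎

## Appendix B Gate details

We prove the three parts of Lemma 3.2.

**Sorting and memory access.** The network of Ajtai, Komlós and Szemerédi (1983) has $O(\log n)$ layers of comparators. Let each comparator process its keys from the most significant bit, keeping a state of constant size. Bit $i$ then leaves layer $j$ at depth $O(i+j)$. Once all decisions are known, the records follow them at constant depth per layer. The parity of the number of exchanges gives the sign.

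For reads, sort cells and requests together by address, pass each cell's content to the requests that follow it by a parallel prefix computation, and sort back. For writes, sort by address and value, and let each cell take the first or last value addressed to it.

**Commuting gates.** We use the copying argument of Moore and Nilsson (2001). Let $\Delta=\lceil g/m_0\rceil$. A qubit involved in $k>\Delta$ gates receives $\lceil k/\Delta\rceil$ ancillas, among which these gates are shared. For a control, the ancillas hold copies. For a target, they hold partial sums. At most $6g/\Delta\le6m_0$ ancillas are used.

Every qubit is now involved in at most $\Delta$ gates, so greedy colouring gives at most $3\Delta$ layers. Binary trees create the copies and add the partial sums to their targets. The ancillas are then uncomputed.

**From a list to occupation numbers.** Cut $[N]$ into $O(\sqrt N)$ segments of length $\Theta(\sqrt N)$. Treat the list in batches of $r_0=\min\{r,\lceil m_0/N^{2/3}\rceil\}$ entries.

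For each entry, compute one-hot encodings of its segment and of its offset, using $\tilde O(\sqrt N)$ gates. Add their outer product to the output with $N$ Toffoli gates, and uncompute the encodings. After all batches, the output holds $|S\rangle$.

To erase the list, compute once the number of ones in each segment of the output, and the prefix sums of these counts. This takes $O(N)$ gates and depth $O(\log N)$. For each $p$ in a batch, compute from the prefix sums the one-hot encoding of the segment containing the $p$-th one. Copy that segment to a fresh register with $N$ Toffoli gates. Find $s_p$ with $\tilde O(\sqrt N)$ gates, XOR it into the $p$-th list entry, and uncompute. At the end, uncompute the counts.

A batch needs $\tilde O(r_0\sqrt N)=O(m_0)$ ancillas, besides those of part 2, and has depth $O(\log N+Nr_0/m_0)$. If there are several batches, then $Nr_0/m_0\ge N^{1/3}$ dominates $\log N$. The total depth is thus $O(\log N+Nr/m_0)$, with $O(Nr)$ gates. ∎

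## References

- Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica* 3.
- Anari, N., Huang, Y., Liu, T., Vuong, T.-D., Xu, B., and Yu, K. (2023). Parallel discrete sampling via continuous walks. *STOC*.
- Bardenet, R., Fanuel, M., and Feller, A. (2023). On sampling determinantal and Pfaffian point processes on a quantum computer. arXiv:2305.15851.
- Bennett, C. H. (1973). Logical reversibility of computation. *IBM J. Res. Dev.* 17.
- Berry, D. W., Childs, A. M., Cleve, R., Kothari, R., and Somma, R. D. (2015). Simulating Hamiltonian dynamics with a truncated Taylor series. *Phys. Rev. Lett.* 114.
- Berry, D. W., et al. (2018). Improved techniques for preparing eigenstates of fermionic Hamiltonians. *npj Quantum Inf.* 4.
- Brassard, G., Høyer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemp. Math.* 305.
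- Bravyi, S., and Kitaev, A. (2002). Fermionic quantum computation. *Ann. Phys.* 298.
- Bürgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.
- Chee, C. H., Leykam, D., Mak, A. M., and Angelakis, D. G. (2023). Shallow quantum circuits for efficient preparation of Slater determinants and correlated states on a quantum computer. arXiv:2301.07477.
- Constantinides, N., et al. (2025). Low-depth fermion routing without ancillas. arXiv:2510.05099.
- Demmel, J., Grigori, L., Hoemmen, M., and Langou, J. (2012). Communication-optimal parallel and sequential QR and LU factorizations. *SIAM J. Sci. Comput.* 34.
- Fanuel, M., and Bardenet, R. (2025). Bypassing orthogonalization in the quantum DPP sampler. arXiv:2503.05906.
- Havlíček, V., Troyer, M., and Whitfield, J. D. (2017). Operator locality in the quantum simulation of fermionic models. *Phys. Rev. A* 95.
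- Hoover, H. J., Klawe, M. M., and Pippenger, N. J. (1984). Bounding fan-out in logical networks. *J. ACM* 31.
- Hough, J. B., Krishnapur, M., Peres, Y., and Virág, B. (2006). Determinantal processes and independence. *Probab. Surv.* 3.
- Huggins, W. J., Khattar, T., and Wiebe, N. (2025). Productionizing quantum mass production. arXiv:2506.00132.
- Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. (2004). Batch codes and their applications. *STOC*.
- Iten, R., Colbeck, R., Kukuljan, I., Home, J., and Christandl, M. (2016). Quantum circuits for isometries. *Phys. Rev. A* 93.
- Jiang, Z., Sung, K. J., Kechedzhi, K., Smelyanskiy, V. N., and Boixo, S. (2018). Quantum algorithms to simulate many-body physics of correlated fermions. *Phys. Rev. Applied* 9.
- Kerenidis, I., and Prakash, A. (2022). Quantum machine learning with subspace states. arXiv:2202.00054.
- Kivlichan, I. D., et al. (2018). Quantum simulation of electronic structure with linear depth and connectivity. *Phys. Rev. Lett.* 120.
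- Koshida, S. (2021). Pfaffian point processes from free fermion algebras: perfectness and conditional measures. *SIGMA* 17.
- Kretschmer, W. (2023). Quantum mass production theorems. arXiv:2212.14399.
- Kulesza, A., and Taskar, B. (2012). Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* 5.
- Langer, M., Morral-Yepes, R., Gammon-Smith, A., Pollmann, F., and Kraus, B. (2026). Matchgate circuit representation of fermionic Gaussian states: optimal preparation, approximation, and classical simulation. arXiv:2603.05675.
- Lyons, R. (2003). Determinantal probability measures. *Publ. Math. IHÉS* 98.
- Macchi, O. (1972). *Processus ponctuels et coïncidences*. Thesis, Université Paris-Sud.
- Modi, J. J., and Clarke, M. R. B. (1984). An alternative Givens ordering. *Numer. Math.* 43.
- Moore, C., and Nilsson, M. (2001). Parallel quantum computation and quantum codes. *SIAM J. Comput.* 31.
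- Nehoran, B., Slote, J., and Yuen, H. (2026). All unitaries have constant depth quantum circuits. arXiv:2609.40351.
- OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
- Pass, R. (2026). Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627.
- Uhlig, D. (1974). On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes* 15.
- Yuan, P., and Zhang, S. (2023). Optimal (controlled) quantum state preparation and improved unitary synthesis by quantum circuits with any number of ancillary qubits. *Quantum* 7.
- Yuan, P., Zi, W., and Zhang, S. (2026). Exact unitary synthesis: simultaneously optimal in size and depth-ancilla tradeoff. arXiv:2610.07010.
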